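\documentclass[a4paper,conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\CW}{\mathcal{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\dmin}{d_{\textnormal{min}}}
\newcommand{\dH}{d_{\textnormal{H}}}
\newcommand{\wt}{\operatorname{wt}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\yone}{\bm{y}^{(1)}}
\newcommand{\ytwo}{\bm{y}^{(2)}}
\newcommand{\ys}{\bm{y}^{(s)}}
\newcommand{\que}{\mathord{?}}
\newcommand{\BDD}{\mathsf{BDD}}
\newcommand{\Pmc}{P^{\textnormal{mc}}}
\newcommand{\Pfail}{P^{\textnormal{fail}}}
\newcommand{\Psucc}{P^{\textnormal{succ}}}

\begin{document}

\title{On the Error Rate of Error-and-erasure Decoding:\\
A Short Proof by Permuting the Code}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A binary word with errors and erasures can be decoded by filling the erasures
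in two complementary ways and applying bounded distance decoding to both
results. Miao, Mandelbaum, J\"akel, and Schmalen determined the distribution of
the residual errors of this decoder for BCH codes, exactly when one filled word
lies within the decoding radius of the transmitted codeword, and under two
simplifying assumptions otherwise. We give a short proof of their theorem for
binary linear codes. It fixes the received word and permutes the code at
random, which leaves only words in one Hamming ball to be counted. Separately,
we show that for primitive narrow-sense BCH codes of length $n$, with a fixed
decoding radius, a fixed number of errors, and a fixed positive number of
erasures, the two assumptions cause an additive error of only $O(n^{-1/2})$.
\end{abstract}

\section{Introduction}
Bounded distance decoding (BDD) is the standard way to decode binary
Bose--Chaudhuri--Hocquenghem (BCH) codes~\cite{LinCostello}. If the receiver
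marks unreliable bits as erasures, two BDD steps and one comparison yield an
error-and-erasure decoder (EaED)~\cite[Sec.~3.8.1]{Moon}. Its bit and frame
error rates follow from the decoding transition probability (DTP), which is the
distribution of the number $R$ of residual errors given $u$ errors and $e$
erasures at the input.

For BDD, it is classical that the weight distribution of the code determines
the error probability~\cite{MacWilliams,McElieceSwanson}. For the EaED, Rapp
and Schmalen~\cite{Rapp} computed transition probabilities of single symbols
from an approximate biweight distribution. Miao, Mandelbaum, J\"akel, and
Schmalen~\cite[Theorem~2]{Miao} then expressed the DTP through the ordinary
weight distribution; their result is used in~\cite{MiaoSchmalen}. Their proof,
the only one we know, sorts the two BDD results into nine cases. It fixes a
wrong codeword, counts the filled words near it, distributes the erasures over
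four parts of each such word, and splits the resulting count into three
classes.

In this paper, we prove the same theorem without the nine cases and the nested
count. We keep the errors, the erasures, and their fillings fixed, and we
permute the code at random. The code then enters only through the probability
that a given word is a codeword, and the comparison made by the decoder no
longer involves the code. The whole proof consists of Lemma~\ref{lem:perm} and
Appendix~\ref{app:main}-A and uses no outside result. Random permutations of a
fixed code are a known tool, see Shulman and Feder~\cite{ShulmanFeder} and the
uniform interleaver of~\cite{Benedetto}; our contribution is their use for this
decoder.

One part of the theorem in~\cite{Miao} is an approximation, derived from two
assumptions and supported by simulations. Theorem~\ref{thm:EaED} contains this
part in the same sense. As an addition, which the short proof does not need,
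Theorem~\ref{thm:approx} bounds the error of the approximation for long
primitive BCH codes when the decoding radius, $u$, and $e\geq1$ are fixed.

\textbf{Notations}: Vectors are set in boldface, and $\wt$ and $\dH$ are the
Hamming weight and distance. The symbol ``$\que$'' marks an erasure. For a
received word $\bm{y}\in\{0,1,\que\}^n$ and $\bm{v}\in\F_2^n$, we write
$\Delta(\bm{v})$ for the number of unerased positions in which $\bm{v}$ and
$\bm{y}$ differ. A binomial coefficient $\binom{a}{b}$ is zero unless
$0\leq b\leq a$, and $\mathbf{1}[\cdot]$ is the indicator of a condition.

\section{Preliminaries}
Let $\CW$ be a binary linear code of length $n$ and minimum distance $\dmin$,
and fix a decoding radius $t$ with $2t+1\leq\dmin$. BCH codes of designed
distance $2t+1$ are the main example. If $\CW$ has $A_r$ words of weight $r$,
then
\[
  \rho_r:=A_r\Big/\binom{n}{r}
\]
is the fraction of the weight-$r$ words that are codewords. A word
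$\bm{z}\in\F_2^n$ has at most one codeword within distance $t$. We let
$\BDD(\bm{z})$ be this codeword if it exists, and $\mathsf{fail}$ otherwise.

The channel is memoryless and flips or erases each bit with probabilities that
do not depend on its value. The decoders below commute in distribution with the
addition of a codeword, so we may assume that $\bm{0}$ is sent. The outcome $D$
of a decoder is a success (succ) if it returns $\bm{0}$, a miscorrection (mc)
if it returns another codeword, and a failure (fail) otherwise. In the first
two cases, $R$ is the weight of the output. After a failure, each erasure
counts as half an error, as in~\cite{Miao}, so that $R=u+e/2$. We write
$P^{d}(r|\cdot)$ for the conditional probability of $\{D=d,R=r\}$ and omit $r$
when summing over it. The subscript $\BDD$ refers to BDD, and probabilities
without a subscript refer to the EaED.

\section{Analysis of BDD with a Permuted Code}
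Given the numbers of errors and erasures, all their placements are equally
likely. The following lemma moves this randomness from the input to the code.

\begin{lemma}\label{lem:perm}
Let $\pi$ be a uniformly random permutation of the positions. Decoding with
$\CW$ a uniformly random rearrangement of a fixed input is, up to renaming the
positions, the same experiment as decoding the fixed input with $\pi(\CW)$. In
the second experiment, for fixed $\bm{z},\bm{v}\in\F_2^n$,
\begin{equation}\label{eq:key}
  P\big(\BDD(\bm{z})=\bm{v}\big)
  =\rho_{\wt(\bm{v})}\,\mathbf{1}[\dH(\bm{v},\bm{z})\leq t].
\end{equation}
\end{lemma}
\begin{proof}
Write the rearrangement as $\pi^{-1}$ and apply $\pi$ to both the input and the
code. If $\dH(\bm{v},\bm{z})\leq t$, then $\BDD(\bm{z})=\bm{v}$ exactly when
$\pi^{-1}(\bm{v})\in\CW$, and $\pi^{-1}(\bm{v})$ is a uniformly random word of
weight $\wt(\bm{v})$.
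\end{proof}

A word near a fixed $\bm{z}$ of weight $w$ is obtained by flipping $a$ zeros
and $b$ ones of $\bm{z}$. Summing~\eqref{eq:key} over these words gives the
known DTP of BDD, cf.~\cite[Theorem~1]{Miao}.

\begin{theorem}\label{thm:BDD}
BDD succeeds on $w\leq t$ errors. On $w>t$ errors, it miscorrects with
\[
  \Pmc_{\BDD}(r|w)=\rho_r
  \sum_{\substack{a+b\leq t\\ w+a-b=r}}\binom{n-w}{a}\binom{w}{b},
\]
and it fails, leaving $R=w$, with the remaining probability.
\end{theorem}

\section{Error-and-erasure Decoding}

\subsection{The Decoder}
The EaED fills the erasures of $\bm{y}$ with independent fair bits to obtain
the test pattern $\yone$, and with the complementary bits to obtain $\ytwo$. It
applies BDD to both. If neither step returns a codeword, it fails. Otherwise,
it outputs the returned codeword with the smaller $\Delta$, and a fair coin
breaks a tie. For $e=0$, this is BDD, and Theorem~\ref{thm:BDD} applies.

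For $s\in\{1,2\}$, let $e_s$ be the number of erasures filled with a one in
$\ys$, so that $e_1+e_2=e$. Put
\[
  w_s:=\wt(\ys)=u+e_s,\qquad n_0:=n-u-e.
\]
The positions form the four blocks of Table~\ref{tab:blocks}. Given
$(u,e,e_1)$, all partitions into blocks of these sizes are equally likely.
Hence, Lemma~\ref{lem:perm} applies to the input $(\bm{y},\yone,\ytwo)$.

\begin{table}[t]
\caption{The four blocks of positions.}
\label{tab:blocks}
\centering
\begin{tabular}{l|cccc}
\toprule
block & correct & wrong & erased & erased\\
size & $n_0$ & $u$ & $e_1$ & $e_2$\\
\midrule
$\bm{y}$ & $0$ & $1$ & $\que$ & $\que$\\
$\yone$ & $0$ & $1$ & $1$ & $0$\\
$\ytwo$ & $0$ & $1$ & $0$ & $1$\\
\midrule
bits of $\ytwo$ flipped & $i$ & $j$ & $k$ & $l$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Transition Probabilities}
Since $\Delta(\bm{0})=u$, a wrong codeword with $\Delta=x$ wins the comparison
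against $\bm{0}$ with probability
\[
  \theta(x):=\mathbf{1}[x<u]+\tfrac12\,\mathbf{1}[x=u].
\]
We abbreviate $p_s(r):=\Pmc_{\BDD}(r|w_s)$ and $p_s:=\sum_r p_s(r)$. If
$w_1,w_2>t$, the approximation of~\cite{Miao} is defined by two assumptions:
\begin{itemize}
\item[(A1)] the results of the two BDD steps are independent;
\item[(A2)] if both are codewords, an independent fair coin selects the output.
\end{itemize}

\begin{theorem}[{cf.~\cite[Theorem~2]{Miao}}]\label{thm:EaED}
For a binary linear code with $\dmin\geq 2t+1$, the EaED has the following DTP.

\textnormal{(a)} If $2u+e<\min(\dmin,2t+2)$, decoding always succeeds.

\textnormal{(b)} For all $u$ and $e$, $P(r|u,e)=\sum_d P^d(r|u,e)$ with
\[
  P^d(r|u,e)=2^{-e}\sum_{e_1=0}^{e}\binom{e}{e_1}P^d(r|u,e,e_1),
\]
and $P^d(r|u,e,e_1)=P^d(r|u,e,e-e_1)$.

\textnormal{(c)} If $e_1\leq t-u$, decoding never fails. For $r\geq1$,
\begin{multline}\label{eq:exact}
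  \Pmc(r|u,e,e_1)\\
  =\rho_r\sum\theta(i+j)\binom{n_0}{i}\binom{u}{j}\binom{e_1}{k}\binom{e_2}{l},
\end{multline}
where the sum runs over all $i,j,k,l\geq0$ with $i+j+k+l\leq t$ and
$w_2+i-j+k-l=r$. Decoding succeeds with the remaining probability. By the
symmetry in \textnormal{(b)}, this also covers $e_1\geq u+e-t$.

\textnormal{(d)} If $e\geq1$ and $t-u<e_1<u+e-t$, decoding never succeeds, and
\begin{align}
  \Pfail(u,e,e_1)&\approx(1-p_1)(1-p_2),\label{eq:fail}\\
  \Pmc(r|u,e,e_1)&\approx p_1(r)\big(1-\tfrac{p_2}{2}\big)
     +p_2(r)\big(1-\tfrac{p_1}{2}\big),\label{eq:mc}
\end{align}
in the sense that equality holds in the model \textnormal{(A1)},
\textnormal{(A2)}.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}-A.
\end{proof}

\textbf{Remark 1}: Equation~\eqref{eq:exact} agrees term by term
with~\cite[Eq.~(5)]{Miao}, as checked in Appendix~\ref{app:main}-B.
Substituting $1-\frac{p_s}{2}=(1-p_s)+\frac{p_s}{2}$ shows that
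\eqref{eq:fail} and~\eqref{eq:mc} are~\cite[Eqs.~(6), (7)]{Miao}.

\textbf{Remark 2}: If $t=\lfloor(\dmin-1)/2\rfloor$, the condition in (a) is
the condition $2u+e<\dmin$ of~\cite{Miao}. For a smaller radius, the term
$2t+2$ is necessary, because $u=t+1$ errors are never corrected.

As an example, let $2u+e=\dmin=2t+1$. Then one of $w_1,w_2$ is at most $t$,
say $w_1$. A nonzero term of~\eqref{eq:exact} needs $i+j\leq u$ and
$r\geq2u+e$, which forces $(i,j,k,l)=(u,0,e_1,0)$. Thus,
\[
  \Pmc(u,e)=\tfrac12\,\rho_{2t+1}\binom{n-u-e}{u}.
\]
The $[255,239,5]$ BCH code has $A_5=134946$. For $(u,e)=(0,5)$, $(1,3)$, and
$(2,1)$, we get $7.8\cdot10^{-6}$, $0.002$, and $0.247$, in agreement
with~\cite[Table~II]{Miao}.

\section{Accuracy of the Approximation}
Part (d) is not an identity for the actual decoder. Take the $[7,4,3]$ Hamming
code with $t=1$, $u=e=2$, and $e_1=1$. Each test pattern is a codeword with
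probability $1/5$, and these two events are disjoint. Such a codeword is the
only one with $\Delta=0$, so it is the output, and in all other cases $R=4$.
Hence, $R=3$ has probability $2/5$, whereas~\eqref{eq:mc} gives $1/5$. For long
BCH codes, however, the error vanishes.

\begin{theorem}\label{thm:approx}
Fix $t\geq1$, $u$, $e\geq1$, and $e_1$ with $t-u<e_1<u+e-t$. For the primitive
narrow-sense binary BCH code of length $n=2^m-1$ and designed distance $2t+1$,
the two sides of~\eqref{eq:fail} and of~\eqref{eq:mc} differ by $O(n^{-1/2})$
as $m\to\infty$. The implied constant depends only on $t$, $u$, and $e$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:approx}.
\end{proof}

The bound is additive and asymptotic. It does not control the relative error
of small probabilities.

\section{Conclusion}
Once the code is permuted at random, the exact part of the DTP of the EaED is a
weighted count of the words in one Hamming ball. The remaining part is an
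approximation, and we have shown that it is asymptotically correct for
primitive narrow-sense BCH codes with fixed $t$, $u$, and $e\geq1$.

\appendices
\section{Derivation of the DTP}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:EaED}}
\textbf{Part (a)}: This is the usual argument~\cite{Moon,Rapp}. Since
$w_1+w_2=2u+e\leq2t+1$, one BDD step returns $\bm{0}$. A codeword $\bm{c}$ with
$\Delta(\bm{c})\leq u$ has weight at most $u+e+\Delta(\bm{c})<\dmin$, so it is
$\bm{0}$. Hence, $\bm{0}$ is the output.

\textbf{Part (b)}: The number $e_1$ is binomial with parameters $e$ and
$\frac12$. Exchanging the test patterns swaps $e_1$ and $e_2$ and does not
change the distribution of the output.

\textbf{Part (c)}: Fix the input and permute the code as in
Lemma~\ref{lem:perm}. Since $w_1\leq t$, the first BDD step returns $\bm{0}$,
so the EaED does not fail. It outputs a given $\bm{v}\neq\bm{0}$ exactly when
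the second step returns $\bm{v}$ and $\bm{v}$ wins against $\bm{0}$. The
probability of the former event is given by~\eqref{eq:key}. The latter then has
probability $\theta(\Delta(\bm{v}))$, whatever the code is. Therefore,
\[
  \Pmc(r|u,e,e_1)=\rho_r
  \sum_{\substack{\bm{v}:\ \wt(\bm{v})=r\\ \dH(\bm{v},\ytwo)\leq t}}
  \theta(\Delta(\bm{v})).
\]
If $\bm{v}$ arises from $\ytwo$ by flipping $i,j,k,l$ bits in the four blocks
of Table~\ref{tab:blocks}, it has distance $i+j+k+l$ from $\ytwo$, weight
$w_2+i-j+k-l$, and $\Delta(\bm{v})=i+j$. Choosing the flipped bits in each
block gives~\eqref{eq:exact}.

\textbf{Part (d)}: Since $w_1,w_2>t$, neither step returns $\bm{0}$. Each $\ys$
is uniform among the words of weight $w_s$, so step $s$ returns a codeword of
weight $r$ with probability $p_s(r)$. Under (A1), both steps fail with
probability $(1-p_1)(1-p_2)$. Under (A1) and (A2), a codeword from one step is
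discarded only if the other step also returns a codeword and wins the coin
toss. This has probability $p_2/2$ or $p_1/2$, respectively, which
gives~\eqref{eq:mc}. \hfill$\square$

\subsection{Translation to the Earlier Notation}
In~\cite[Eq.~(5)]{Miao}, the miscorrection probability is the sum of $V/\Theta$
over all $(a,b,\lambda,\gamma)$ with $a+b\leq t$ and $w_2+a-b=r$, weighted by
$\theta(a+b-e_1+\lambda-\gamma)$. Here, $\Theta=n!/(n_0!\,u!\,e_1!\,e_2!)$ and
\[
  V=A_r\tbinom{r}{a}\tbinom{a}{e_1-\lambda}\tbinom{r-a}{e_2-\gamma}
    \cdot\tbinom{n-r}{b}\tbinom{b}{\gamma}\tbinom{n-r-b}{\lambda}.
\]
The success probability there is the complement. (We read the index ranges
in~\cite{Miao} as including their upper ends, and the totals as sums over all
$r\geq1$.) The substitution $(a,b,\lambda,\gamma)=(i+k,\,j+l,\,e_1-k,\,l)$
turns the constraints and the weight into those of~\eqref{eq:exact}, and
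\begin{align*}
  V&=\frac{A_r\,r!}{i!\,(u-j)!\,k!\,(e_2-l)!}\cdot
     \frac{(n-r)!}{(n_0-i)!\,j!\,(e_1-k)!\,l!}\\
   &=\Theta\,\rho_r\tbinom{n_0}{i}\tbinom{u}{j}\tbinom{e_1}{k}\tbinom{e_2}{l},
\end{align*}
where a term with a negative factorial argument is zero.

\section{Error Bound for Long BCH Codes}\label{app:approx}
In this appendix, we prove Theorem~\ref{thm:approx}. Put $q=2^m$ and label the
positions by the nonzero elements of $\F_q$. The syndrome of a word is the sum
of $h(x)=(x,x^3,\dots,x^{2t-1})\in\F_q^t$ over its support, and the codewords
are the words with syndrome zero. Let $M_s$ be the event that BDD returns a
codeword on $\ys$, so that $P(M_s)=p_s$.

We use one outside result, the Weil--Carlitz--Uchiyama bound~\cite{Carlitz}: if
$g\in\F_q[x]$ has odd degree $\delta$ and $\Tr$ is the trace to $\F_2$, then
\begin{equation}\label{eq:weil}
  \Big|\sum_{x\in\F_q}(-1)^{\Tr g(x)}\Big|\leq(\delta-1)\sqrt{q}.
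\end{equation}
Step~1 below is a standard packing argument, cf.~\cite{McElieceSwanson}, and
Step~2 follows the proof of the expander mixing lemma~\cite{Hoory}. Step~3
quantifies the familiar observation that a miscorrection usually adds $t$
errors, see, e.g.,~\cite{MiaoSchmalen}.

\textbf{Step 1 (syndromes are spread out)}: Take a uniformly random word of
fixed weight $w\geq t$ and reveal $w-t$ randomly chosen ones. The other $t$
ones form a uniform $t$-subset of the remaining positions, and distinct
$t$-subsets have distinct syndromes because $\dmin>2t$. Hence, every syndrome
has probability at most
\begin{equation}\label{eq:spread}
  1\Big/\binom{n-w+t}{t}=O(n^{-t}).
\end{equation}
In particular, $\rho_r=O(n^{-t})$ for each fixed $r\geq1$, since $\rho_r=0$ for
$1\leq r<t$.

\textbf{Step 2 (the two steps are almost independent)}: Let $B\subseteq\F_q^t$
consist of the syndromes of the words of weight at most $t$. BDD returns a
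codeword exactly when the syndrome lies in $B$. Put $\beta=|B|/q^t$ and
\[
  f(\sigma)=\frac1q\sum_{x\in\F_q}\mathbf{1}[\sigma+h(x)\in B].
\]
The mean of $f$ is $\beta$. At the character $(-1)^{\Tr(\alpha\cdot\sigma)}$,
the Fourier coefficient of $f$ is that of the indicator of $B$ times
$q^{-1}\sum_x(-1)^{\Tr(\alpha\cdot h(x))}$. For $\alpha\neq0$, the polynomial
$\alpha\cdot h(x)$ has odd degree at most $2t-1$. By~\eqref{eq:weil} and
Parseval's identity,
\begin{equation}\label{eq:mix}
  \sum_{\sigma\in\F_q^t}(f(\sigma)-\beta)^2
  \leq\frac{(2t-2)^2}{q}\,|B|=O(n^{t-1}).
\end{equation}

By symmetry, we may assume $e_2\geq1$. Choose $X$ uniformly among the erased
positions in which $\ytwo$ is one. Let $\mathcal{F}$ record all other errors
and erasures, with their fillings. Then $\mathcal{F}$ determines $\yone$, and
hence $M_1$. It also determines the syndrome $Z$ of $\ytwo$ with the bit $X$
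set to zero. This word is uniform of weight $w_2-1\geq t$, so
\eqref{eq:spread} and~\eqref{eq:mix} give
$\mathbb{E}[(f(Z)-\beta)^2]=O(1/n)$. Given $\mathcal{F}$, the position $X$ is
uniform on all but $u+e$ elements of $\F_q$, so
$P(M_2|\mathcal{F})=f(Z)+O(1/n)$. By the Cauchy--Schwarz inequality,
\[
  \mathbb{E}\,\big|P(M_2|\mathcal{F})-\beta\big|=O(n^{-1/2}).
\]
Thus, $p_2$ and $P(M_1\cap M_2)$ are within $O(n^{-1/2})$ of $\beta$ and
$p_1\beta$, respectively, and
\begin{equation}\label{eq:indep}
  P(M_1\cap M_2)=p_1p_2+O(n^{-1/2}).
\end{equation}
The failure probability is $1-p_1-p_2+P(M_1\cap M_2)$, which proves the claim
for~\eqref{eq:fail}.

\textbf{Step 3 (the comparison is almost always a tie)}: Fix the input and
permute the code. All but $O(n^{t-1})$ words within distance $t$ of $\ys$ arise
by flipping exactly $t$ bits of the correct block. The exceptional words are
nonzero and have weight at most $w_s+t$. By~\eqref{eq:key} and Step~1, each is
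returned with probability $O(n^{-t})$. Hence, outside an event of probability
$O(1/n)$, a codeword returned by step $s$ has weight $w_s+t$ and $\Delta=t$,
and the fair coin decides between two such codewords. With
$I_s=\mathbf{1}[r=w_s+t]$, we obtain, up to $O(1/n)$ in each equation,
\begin{align*}
  p_s(r)&=I_s\,p_s,\\
  \Pmc(r|u,e,e_1)&=\sum_{s=1}^{2}I_s\big(p_s-\tfrac12P(M_1\cap M_2)\big).
\end{align*}
Inserting~\eqref{eq:indep} proves the claim for~\eqref{eq:mc}.
\hfill$\square$

\end{document}
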